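\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\usepackage{algorithm,algpseudocode,float}

\DeclareMathOperator*{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tail}{tail}
\DeclareMathOperator{\poly}{poly}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bv}[1]{\mathbf{#1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\K}{\mathbf{K}}
\newcommand{\tK}{\tilde{\mathbf{K}}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\deff}{d_{\mathrm{eff}}^{\lambda}}
\newcommand{\RLS}{\textnormal{\textsc{RLS}}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

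\title{Relative Spectral Error for the Nystr{\"o}m Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We show that, for the standard kernels of machine learning, the Nystr{\"o}m method competes in spectral norm with the \emph{best low-rank approximation}. For the Gaussian kernel on any $n$ points in $\R^d$, at any bandwidth and any $\lambda\le 1/2$, the effective dimension is at most $O(d)$ times the number of eigenvalues above $\lambda$. Recursive ridge leverage score sampling therefore reaches error $\epsilon\sigma_{k+1}$ with $\tilde O(dk/\epsilon)$ landmarks, in time linear in $n$, whenever the eigenvalue $\sigma_{k+1}$ is at most $1/2$. The same holds for every $k$ if the data has bounded radius. For general positive semidefinite matrices, this accuracy requires $\Omega(n)$ landmarks and $\Omega(n^2)$ entries. With no condition on the data or the spectrum, $\tilde O(k)$ landmarks give error $O(dk)\sigma_{k+1}$, and we find them in time $n^{1+\eta}\poly(k,d)$ for any fixed $\eta>0$. In both results the factor $dk$ cannot in general be improved by more than logarithms. We prove similar bounds for polynomial, Laplace, Mat{\'e}rn and rational quadratic kernels. All of them come from one inequality: a low dimensional subspace with small spectral error captures most feature vectors either almost entirely or hardly at all.
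\end{abstract}

\section{Introduction}
Kernel methods work with an $n\times n$ positive semidefinite (PSD) matrix $\K$ of similarities between data points. When $n$ is large, this matrix has to be replaced by an approximation $\tK$ of low rank. A bound $\norm{\K-\tK}_2\le\lambda$ in the spectral norm is especially useful, because it carries over to regression, clustering and principal component analysis.

The smallest rank that achieves this bound is the number of eigenvalues of $\K$ above $\lambda$, which we denote by $\rank_\lambda(\K)$. Equivalently, the best error at rank $k$ is the eigenvalue $\sigma_{k+1}$. The eigendecomposition attains this optimum, but it needs the whole matrix. We ask how close one can get in time linear in $n$.

\subsection{Kernel approximation}
The Nystr{\"o}m method builds $\tK$ from the columns of $\K$ at a set of landmark points \cite{WS01}. Alaoui and Mahoney proposed sampling these points by their ridge leverage scores \cite{AM15}. Musco and Musco gave a recursive implementation, RLS-Nystr{\"o}m, that runs in time linear in $n$ on every PSD matrix \cite{MM17}. It achieves error $\lambda$ with $O(\deff\log\deff)$ landmarks, where
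\[
\deff=\sum_j\frac{\sigma_j}{\sigma_j+\lambda}
\]
is the effective dimension. They describe this rank as optimal up to a logarithm among all approximations with error $\lambda$ \cite[footnote 1 and Section 3.2]{MM17}.

Read as a statement about an individual matrix, this says that $\deff\approx\rank_\lambda(\K)$, which is false in general. A long, flat tail of eigenvalues just below $\lambda$ counts towards $\deff$, although an optimal approximation ignores it. A better choice of landmarks does not help. There are matrices on which any $s<n$ landmarks incur error $\Omega(n/s)\cdot\sigma_2$ \cite{WZ13,BDM14}, and the classical spectral bounds for column selection accordingly grow with $n$ \cite{GE96}. Moreover, \emph{any} algorithm needs $\Omega(n^2)$ entries to get relative spectral error on a general PSD matrix \cite[Section 1.4]{MW17}. Linear time algorithms with relative error are known in the trace norm \cite{MM17,CETW25,Epp26} and the Frobenius norm \cite{MW17,BCW20}, but their spectral guarantees depend on the entire tail.

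These obstacles concern arbitrary PSD matrices, while applications use a handful of kernel functions. For those kernels much is known about the \emph{largest} values that eigenvalues and effective dimensions can take on a given domain \cite{Bel18,ABRN19,JAT26}. Such bounds typically have the dimension in the exponent, and they do not compare the tail of a given matrix with its own eigenvalue $\sigma_{k+1}$. That comparison has instead been made an assumption, as in the ``regular kernels'' of \cite{YPW17}. Another line of work uses density estimation to approximate the top eigenvalue of a Gaussian kernel matrix in about $n^{1.173}$ time \cite{BIMW21,SSX25}. It relies on the nonnegativity of the top eigenvector.

\subsection{Our contributions}
We prove that the standard kernels cannot produce long flat tails below the level of their diagonal, wherever the data points are placed. For the Gaussian kernel in $\R^d$, every dataset, every bandwidth and every $\lambda\le1/2$,
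\begin{align}\label{eq:headline}
\tfrac12\rank_\lambda(\K)\;\le\;\deff\;\le\;257\,d\cdot\rank_\lambda(\K).
\end{align}
The optimality claim of \cite{MM17} thus holds matrix by matrix, up to a factor that is \emph{linear} in the dimension and does not involve $n$ or $\lambda$. The condition $\lambda\le1/2$ covers, for example, Gaussian process regression with noise variance at most half the prior variance. A similar bound holds for all $\lambda$ when the radius of the data is comparable to the bandwidth.

It follows that RLS-Nystr{\"o}m, unchanged, is a relative error algorithm under either condition. With $\tilde O(dk/\epsilon)$ landmarks it achieves $\norm{\K-\tK}_2\le\epsilon\sigma_{k+1}$. Truncating its output gives a rank $k$ matrix within $1+\epsilon$ of optimal in \emph{every unitarily invariant norm at once}, in time linear in $n$.

When neither condition holds, we show that $2k$ landmarks still achieve error $O(dk)\sigma_{k+1}$, and we give an almost linear time algorithm that matches this error with $\tilde O(k)$ landmarks. Lower bounds show that the factor $d$ and the loss in the unrestricted case are both unavoidable. For data of bounded radius, we can remove the dimension altogether by allowing landmarks outside the dataset. Table \ref{tab:summary} summarizes the main bounds.

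\begin{table}[h]
\small\centering
\begin{tabular}{|l|c|c|c|}
\hline
Worst case value of & General PSD & Gaussian in $\R^d$ & Theorem\\
\hline\hline
$\deff/\rank_\lambda(\K)$ for $\lambda\le1/2$ & $\Theta(n)$ & $\Theta(d)$ & \ref{thm:deff}, \ref{thm:simplex}\\
Landmarks for error $\epsilon\sigma_{k+1}$ $(*)$ & $\Omega(n)$ & $\tilde O(dk/\epsilon)$ & \ref{thm:main}, \ref{thm:simplex}\\
Entries read for error $\epsilon\sigma_{k+1}$ $(*)$ & $\Omega(n^2)$ & $\tilde O(ndk/\epsilon)$ & \ref{thm:main}\\
Best error with $2k$ landmarks & $\Omega(n/k)\,\sigma_{k+1}$ & $O(dk)\,\sigma_{k+1}$ & \ref{thm:any}, \ref{thm:cube}\\
\hline
\end{tabular}
\caption{All matrices have unit diagonal. Rows marked $(*)$ assume $\epsilon\le 1/3$ and either $\sigma_{k+1}\le1/2$ or data of bounded radius. $\tilde O(\cdot)$ hides logarithmic factors.}
\label{tab:summary}
\end{table}

\subsection{Paper outline}
Section \ref{sec:prelim} fixes notation. Section \ref{sec:polar} proves our central inequality. Suppose that a $k$ dimensional subspace of feature space approximates $\K$ with spectral error $\lambda$, and let $w_i\in[0,1]$ be the fraction of point $i$ that it captures. For the Gaussian kernel we show that
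\[
\sum_{i=1}^n w_i(1-w_i)\le 128\,dk\lambda .
\]
Each term on the left is the variance of a function of a random Fourier frequency. Shifting the frequency multiplies every feature vector by a phase, and this forces the increments of the $n$ functions to form a matrix of low rank and small norm. A Poincar{\'e} inequality then bounds the variances by the increments.

Section \ref{sec:relative} derives \eqref{eq:headline} and the relative error bounds. Section \ref{sec:any} treats arbitrary data, and Section \ref{sec:lower} gives the lower bounds. The appendices contain the Poincar{\'e} inequality, the other kernels and a hashing subroutine.

\section{Preliminaries}\label{sec:prelim}
All kernels are normalized so that $K(\bv x,\bv x)=1$. The Gaussian kernel is $e^{-\norm{\bv x-\bv y}^2/2}$, and other bandwidths correspond to rescaling the data. Runtimes assume exact arithmetic and $O(d)$ time per kernel evaluation.

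Let $\phi$ be a feature map into a complex Hilbert space $\mathcal F$. Given $\bv x_1,\ldots,\bv x_n$, let $\bPhi:\C^n\to\mathcal F$ have the unit vectors $\phi_i=\phi(\bv x_i)$ as its \emph{columns}, so that $\K=\bPhi^*\bPhi$. We write $\sigma_1\ge\sigma_2\ge\cdots$ for the eigenvalues of $\K$, padded with zeros, $\K_k$ for its best rank $k$ approximation, and $\tail_k(\K)=\sum_{j>k}\sigma_j$. For $A\subseteq\{1,\ldots,n\}$, $\K[A]=\bPhi_A^*\bPhi_A$ is the principal submatrix on $A$.

A \emph{projection} always means an orthogonal projection onto a finite dimensional subspace of the linear span of the vectors $\phi(\bv x)$. The \emph{top $k$ projection} is the one onto the top $k$ left singular vectors of $\bPhi$. It satisfies $\bPhi^*\bP\bPhi=\K_k$ and $\norm{(\I-\bP)\bPhi}_2^2=\sigma_{k+1}$. By the Eckart--Young theorem, every projection of rank at most $k$ satisfies
\begin{align}\label{eq:ey}
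\tail_k(\K[A])\le\sum_{i\in A}\left(1-\norm{\bP\phi_i}^2\right).
\end{align}
We use three more standard facts. Any operator has $\norm{\bv M}_F^2\le\rank(\bv M)\norm{\bv M}_2^2$. If $\bv M,\bv C$ are PSD, so is their entrywise product $\bv M\circ\bv C$, and $\norm{\bv M\circ\bv C}_2\le\norm{\bv M}_2$ when $\bv C$ has unit diagonal. Finally, for PSD $\bv M$ and a partition $A_1,A_2,\ldots$ of its indices,
\begin{align}\label{eq:blocks}
\norm{\bv M}_2\le\sum_j\norm{\bv M[A_j]}_2 .
\end{align}

\subsection{Nystr{\"o}m approximation}
For a landmark set $S$, let $\bP_S$ project onto the span of its feature vectors. The Nystr{\"o}m approximation is
\[
\tK=\bPhi^*\bP_S\bPhi=\K_{:,S}\,\K[S]^+\,\K_{S,:}.
\]
It satisfies $\bv 0\preceq\tK\preceq\K$, and adding landmarks can only increase it in the Loewner order. Landmarks are data points except in Section \ref{sec:synthetic}. We use RLS-Nystr{\"o}m as a black box.

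\begin{theorem}[{\cite[Theorems 7, 8 and 10]{MM17}}]\label{thm:mm}
Let $\delta\in(0,1/32)$. There are two algorithms which, with probability $1-3\delta$, select at most $s=O(t\log(t/\delta))$ landmarks using $O(ns)$ kernel evaluations and $O(ns^2)$ further time, with the following guarantees.
\begin{enumerate}
\item Given $\lambda>0$, the first has $t=\deff+1$ and $\norm{\K-\tK}_2\le\lambda$.
\item Given an integer $t\ge1$, the second has $\norm{\K-\tK}_2\le\tail_t(\K)/t$. We call it $\RLS(t)$.
\end{enumerate}
\end{theorem}

\section{Polarization in feature space}\label{sec:polar}

\subsection{Polarizing kernels}
The basic hard instance for the Nystr{\"o}m method has feature vectors $\phi_i=(\bv e_0+\bv e_i)/\sqrt2$. The single direction $\bv e_0$ gives spectral error $1/2$, yet it captures exactly half of every point. Each landmark is then a noisy copy of $\bv e_0$, and many are needed to average out the noise. The next definition limits how many points can be partly captured in this way.

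\begin{definition}[Polarization]\label{def:polar}
Let $\tau=\tau(n,\lambda)\ge1$ be nondecreasing in $n$ and nonincreasing in $\lambda$. A kernel is \emph{$\tau$-polarizing} if the following holds for all $\bv x_1,\ldots,\bv x_n$, all $k$ and all $\lambda>0$. Whenever a projection $\bP$ of rank at most $k$ has $\norm{(\I-\bP)\bPhi}_2^2\le\lambda$, the numbers $w_i=\norm{\bP\phi_i}^2$ satisfy
\begin{align}\label{eq:polar}
\sum_{i=1}^n w_i(1-w_i)\le\tau k\lambda .
\end{align}
\end{definition}

Any two feature maps for a kernel are related by an isometry of their spans, so we may use whichever is convenient.

\begin{theorem}[Standard kernels are polarizing]\label{thm:polar}
The following kernels are $\tau$-polarizing.
\begin{enumerate}
\item The Gaussian kernel on $\R^d$, with $\tau=128d$.
\item The polynomial kernel $\langle\bv x,\bv y\rangle^q$ on the unit sphere of $\R^d$, with $\tau=2qd$.
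\item The kernel $\E_u\exp(-e^{2u}\norm{\bv x-\bv y}^2/2)$ on $\R^d$, where $u$ has a log-concave density and variance at most $b^2$ for some $b\ge1$, with $\tau=O(b^3d^2\log(2+n/\lambda))$.
\end{enumerate}
\end{theorem}

The third family contains the other common radial kernels. If $G$ has the Gamma distribution with shape $\alpha$, then $\log G$ has a log-concave density. With $r=\norm{\bv x-\bv y}$, the Mat{\'e}rn kernel of smoothness $\alpha$ is $\E e^{-r^2/(4G)}$, and $\alpha=1/2$ gives the Laplace kernel $e^{-r}$. The rational quadratic kernel is $(1+r^2)^{-\alpha}=\E e^{-Gr^2}$.

We prove part 1 here, and parts 2 and 3 in Appendix \ref{app:kernels}.

\subsection{Shifting the frequency}
Consider any shift invariant kernel with a spectral density $\nu$, so that
\[
K(\bv x,\bv y)=\int e^{\mathrm i\langle\omega,\bv y-\bv x\rangle}\nu(\omega)\,d\omega .
\]
As in the random Fourier features method \cite{RR07}, take $\mathcal F=L^2(\nu)$ and $\phi_i(\omega)=e^{\mathrm i\langle\omega,\bv x_i\rangle}$. For a shift $\xi\in\R^d$, measure the increments of a function $h$ by
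\[
\mathcal E^\nu_\xi(h)=\int|h(\omega+\xi)-h(\omega)|^2\,\min\{\nu(\omega),\nu(\omega+\xi)\}\,d\omega .
\]

\begin{lemma}\label{lem:shift}
Let $\bP$, $k$, $\lambda$ and $w_i$ be as in Definition \ref{def:polar}, and define $h_i(\omega)=\overline{\phi_i(\omega)}\cdot(\bP\phi_i)(\omega)$. Then $\Var_\nu(h_i)=w_i(1-w_i)$, and for every $\xi\in\R^d$,
\[
\sum_{i=1}^n\mathcal E_\xi^\nu(h_i)\le8k\lambda .
\]
\end{lemma}

The bound does not depend on the number of points, on their positions or on the size of the shift.

\begin{proof}
We have $\E_\nu h_i=\langle\phi_i,\bP\phi_i\rangle=w_i$. Since $|\phi_i(\omega)|=1$, we also have $\E_\nu|h_i|^2=\norm{\bP\phi_i}^2=w_i$. This gives the variance.

Let $\nu_\xi(\omega)=\min\{\nu(\omega),\nu(\omega+\xi)\}$. Define $\bv J_0,\bv J_1:L^2(\nu)\to L^2(\nu_\xi)$ by
\[
(\bv J_0g)(\omega)=g(\omega),\qquad(\bv J_1g)(\omega)=g(\omega+\xi).
\]
Both have norm at most $1$, by the choice of $\nu_\xi$. Let $\bv Z$ be the unitary diagonal matrix with $\bv Z_{i,i}=e^{\mathrm i\langle\xi,\bv x_i\rangle}$. Since $\phi_i(\omega+\xi)=\bv Z_{i,i}\,\phi_i(\omega)$,
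\begin{align}\label{eq:displacement}
\bv J_1\bPhi=\bv J_0\bPhi\bv Z .
\end{align}
Now consider the amount by which this identity fails after projecting:
\[
\bv M=\bv J_1\bP\bPhi-\bv J_0\bP\bPhi\bv Z .
\]
Column $i$ of $\bv M$ is the function $\phi_i(\omega+\xi)\,\big(h_i(\omega+\xi)-h_i(\omega)\big)$. Hence $\norm{\bv M}_F^2=\sum_i\mathcal E^\nu_\xi(h_i)$. Each of the two terms in $\bv M$ has rank at most $k$. Also, by \eqref{eq:displacement},
\[
\bv M=\bv J_0(\I-\bP)\bPhi\bv Z-\bv J_1(\I-\bP)\bPhi ,
\]
so $\norm{\bv M}_2\le2\sqrt\lambda$. It follows that $\norm{\bv M}_F^2\le2k\cdot4\lambda$.
\end{proof}

Identities like \eqref{eq:displacement} are known as displacement equations. Beckermann and Townsend combine them with rational approximation to prove singular value decay for Vandermonde, Cauchy and Hankel matrices \cite{BT17}. Here we average \eqref{eq:displacement} over a random shift.

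\subsection{From increments to variance}
For a symmetric random shift $\xi$, the quantity $\frac12\E_\xi\mathcal E_\xi^\nu(h)$ is the Dirichlet form of the random walk Metropolis chain with target $\nu$. Lemma \ref{lem:shift} therefore gives a general rule: \emph{if some Metropolis walk on the spectral density has spectral gap $\rho$, then the kernel is $(4/\rho)$-polarizing.} A gap of order $1/d$ is known for Gaussian and other well conditioned targets \cite{ALPW24}. We need only the one dimensional case, which we prove with an explicit constant in Appendix \ref{app:poincare}.

\begin{lemma}\label{lem:poincare}
Let $\gamma$ be the standard normal density on $\R$ and let $\xi$ be uniform on $[-2,2]$. Every $h\in L^2(\gamma)$ satisfies $\Var_\gamma(h)\le16\,\E_\xi\mathcal E^\gamma_\xi(h)$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:polar}, part 1]
The spectral density is $\nu=\gamma^{\otimes d}$. By the Efron--Stein inequality, $\Var_\nu(h)$ is at most the sum over $l$ of the expected variance in coordinate $l$ with the other coordinates fixed. Applying Lemma \ref{lem:poincare} to each term gives
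\begin{align}\label{eq:tensorized}
\Var_\nu(h)\le16\sum_{l=1}^d\E_\xi\mathcal E^\nu_{\xi\bv e_l}(h).
\end{align}
Sum over $h=h_1,\ldots,h_n$. Lemma \ref{lem:shift} gives $\sum_iw_i(1-w_i)\le16d\cdot8k\lambda$.
\end{proof}

\section{Relative error for RLS-Nystr{\"o}m}\label{sec:relative}

\subsection{Sum of ridge leverage scores}
If every $w_i$ is bounded below, then \eqref{eq:polar} bounds $\sum_i(1-w_i)$, and with it the tail of the spectrum. Such a lower bound is automatic when $\lambda<1$. For larger $\lambda$ it follows from a coarse cover of the data.

\begin{definition}[Covered data]
A dataset is \emph{$(m,\beta)$-covered} if there are points $\bv z_1,\ldots,\bv z_m$ such that $\max_jK(\bv x_i,\bv z_j)^2\ge\beta>0$ for every $i$.
\end{definition}

For the Gaussian kernel, data contained in $m$ balls of radius $r$ is $(m,e^{-r^2})$-covered. The cover does not need to be refined as the accuracy increases, and the algorithm does not need to find it.

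\begin{lemma}[Tail bound]\label{lem:tail}
Let the kernel be $\tau$-polarizing, and let $\lambda>0$ satisfy $\lambda\ge\sigma_{k+1}$.
\begin{enumerate}
\item If $\lambda<1$, then $\tail_k(\K)\le\tau k\lambda/(1-\lambda)$.
\item If the data is $(m,\beta)$-covered, then $\tail_{k+m}(\K)\le\tau(k+m)\lambda/\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
For part 1, let $\bP$ be the top $k$ projection. Then $1-w_i=(\K-\K_k)_{i,i}\le\lambda$, so $w_i\ge1-\lambda$. By \eqref{eq:ey} and \eqref{eq:polar},
\[
(1-\lambda)\tail_k(\K)\le\sum_iw_i(1-w_i)\le\tau k\lambda .
\]
For part 2, add $\phi(\bv z_1),\ldots,\phi(\bv z_m)$ to the range of $\bP$. The rank is now at most $k+m$, the spectral error has not increased, and $w_i\ge\max_jK(\bv x_i,\bv z_j)^2\ge\beta$. Conclude in the same way.
\end{proof}

The ridge leverage scores sum to $\deff$. We can now compare this sum with the optimal rank.

\begin{theorem}[Effective dimension and optimal rank]\label{thm:deff}
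For a $\tau$-polarizing kernel, any dataset and any $0<\lambda\le1/2$,
\[
\tfrac12\rank_\lambda(\K)\le\deff\le(1+2\tau)\rank_\lambda(\K).
\]
If the data is $(m,\beta)$-covered, then $\deff\le(1+\tau/\beta)(\rank_\lambda(\K)+m)$ for all $\lambda>0$.
\end{theorem}

\begin{proof}
Each eigenvalue above $\lambda$ contributes at least $1/2$ to $\deff$. For the upper bounds, note that $\deff\le j+\tail_j(\K)/\lambda$ for every $j$, and apply Lemma \ref{lem:tail} with $k=\rank_\lambda(\K)$.
\end{proof}

This proves \eqref{eq:headline}. By part 1 of Theorem \ref{thm:mm}, for $\lambda\le1/2$ the rank used by RLS-Nystr{\"o}m exceeds that of \emph{any} approximation with error $\lambda$ by a factor of at most $O(\tau\log(\deff/\delta))$. The threshold in Lemma \ref{lem:tail} is sharp. Widely separated points give $\K\approx\I$, and then any constant $\lambda>1$ has $\rank_\lambda(\K)=0$ and $\deff=\Omega(n)$.

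\subsection{Accuracy bounds}

\begin{theorem}[Main result]\label{thm:main}
Let the kernel be $\tau$-polarizing. Let $k\ge1$ with $\sigma_{k+1}>0$, let $\epsilon\in(0,1]$ and let $\delta\in(0,1/32)$. Suppose that the data is $(m,\beta)$-covered, or that $\sigma_{k+1}\le1/2$, in which case set $m=0$ and $\beta=1/2$. For any integer
\[
t\ge\frac{\tau(n,\sigma_{k+1})\,(k+m)}{\beta\epsilon},
\]
with probability $1-3\delta$ the approximation returned by $\RLS(t)$ satisfies
\[
\tK\preceq\K\preceq\tK+\epsilon\,\sigma_{k+1}\I .
\]
It uses $s=O(t\log(t/\delta))$ landmarks, $O(ns)$ kernel evaluations and $O(ns^2)$ further time.
\end{theorem}

For the Gaussian kernel with $\sigma_{k+1}\le1/2$, or with data of constant radius, this is
\[
s=O\left(\frac{dk}{\epsilon}\log\frac{dk}{\epsilon\delta}\right).
\]
The count does not depend on $n$, on the coherence of the data, or on how small $\sigma_{k+1}$ is.

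\begin{proof}
We have $t\ge k+m$. By Theorem \ref{thm:mm} and Lemma \ref{lem:tail} with $\lambda=\sigma_{k+1}$, the error is at most $\tail_t(\K)/t\le\tail_{k+m}(\K)/t\le\epsilon\sigma_{k+1}$.
\end{proof}

The matrix $\K_k$ is optimal in all unitarily invariant norms simultaneously. Applying Theorem \ref{thm:main} with $2k-1$ in place of $k$ recovers this property up to $1+\epsilon$.

\begin{corollary}[All unitarily invariant norms]\label{cor:ui}
Suppose that $\bv 0\preceq\tK\preceq\K\preceq\tK+\epsilon\sigma_{2k}\I$. Then $(1-\epsilon)\sigma_j\le\sigma_j(\tK)\le\sigma_j$ for all $j\le2k$, and every unitarily invariant norm satisfies
\[
\norm{\K-\tK_k}\le(1+\epsilon)\norm{\K-\K_k}.
\]
For a Nystr{\"o}m approximation with $s$ landmarks, $\tK_k$ can be computed in factored form in $O(ns^2)$ time.
\end{corollary}

\begin{proof}
The eigenvalue bounds follow from Weyl's inequalities. The matrix $\bv R=\K-\tK_k=(\K-\tK)+(\tK-\tK_k)$ is PSD. Put $a_j=\sigma_j(\bv R)-\sigma_{k+j}$. Since $\tK_k$ has rank at most $k$, we have $a_j\ge0$. Since $\sigma_j(\bv R)\le\epsilon\sigma_{2k}+\sigma_{k+j}(\tK)$, we have $a_j\le\epsilon\sigma_{2k}$. Taking traces,
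\[
\sum_ja_j=\sum_{j\le k}\big(\sigma_j-\sigma_j(\tK)\big)\le k\epsilon\sigma_{2k}.
\]
So for every $l$,
\[
\sum_{j\le l}a_j\le\epsilon\min\{l,k\}\,\sigma_{2k}\le\epsilon\sum_{j\le l}\sigma_{k+j}.
\]
This is the claim for the Ky Fan norms, and Ky Fan's dominance theorem extends it to all unitarily invariant norms. The truncation needs only the SVD of an $n\times s$ factor of $\tK$.
\end{proof}

\subsection{Removing the dimension}\label{sec:synthetic}
The factor $d$ is necessary when landmarks are data points (Theorem \ref{thm:simplex}). In practice other points, such as cluster centers, are also used \cite{ZTK08}. We show that this freedom removes $d$ entirely for data of bounded radius, at the price of a constant factor in the error.

\begin{theorem}[Dimension free bound]\label{thm:synthetic}
Let $\K$ be the Gaussian kernel matrix of points with $\norm{\bv x_i}\le r$, and let $k\ge1$. In time $\tilde O(ndk+ns^2)$ one can find $s=\tilde O(e^{r^2}k^2)$ landmarks in $\R^d$ such that, with probability $9/10$,
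\[
\norm{\K-\tK}_2\le3e^{r^2}\sigma_{k+1}.
\]
\end{theorem}

\begin{proof}
Let $\bv X$ have the data points as its rows, and write $\exp^\circ$ for the entrywise exponential. Let $\bv D_0$ be diagonal with entries $e^{-\norm{\bv x_i}^2/2}$. Then $\K=\bv D_0\exp^\circ(\bv X\bv X^T)\bv D_0\succeq\bv D_0\bv X\bv X^T\bv D_0$, so $\sigma_{k+1}(\bv X\bv X^T)\le e^{r^2}\sigma_{k+1}$.

Randomized subspace iteration \cite{MM15} takes $\tilde O(ndk)$ time and, with probability $99/100$, finds a subspace of $\R^d$ of dimension at most $k$ with the following property. Write $\bv x_i=\bv p_i+\bv q_i$, with $\bv p_i$ in the subspace and $\bv q_i$ orthogonal to it. Then the Gram matrix $\bv G$ of the $\bv q_i$ satisfies $\norm{\bv G}_2\le2\sigma_{k+1}(\bv X\bv X^T)\le2e^{r^2}\sigma_{k+1}$.

Let $\K'$ be the kernel matrix of the $\bv p_i$, and let $\bv D$ be diagonal with entries $e^{-\norm{\bv q_i}^2/2}$. Then $\K=(\bv D\K'\bv D)\circ\exp^\circ(\bv G)$. Comparing Taylor coefficients gives $\bv 0\preceq\exp^\circ(\bv G)-\bv 1\bv 1^T\preceq\bv G\circ\exp^\circ(\bv G)$. Therefore
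\[
\bv 0\preceq\K-\bv D\K'\bv D\preceq\bv G\circ\K\preceq\norm{\bv G}_2\,\I .
\]
The left inequality implies $\sigma_{k+1}(\K')\le e^{r^2}\sigma_{k+1}$.

The points $\bv p_i$ lie in dimension at most $k$ and are $(1,e^{-r^2})$-covered. Run $\RLS(t)$ on them with $t=\lceil128k(k+1)e^{r^2}\rceil$ and $\delta=1/100$. By Lemma \ref{lem:tail}, the result $\tK'$ has error at most $\sigma_{k+1}(\K')$. Each landmark $\bv p_j$ satisfies $K(\bv x_i,\bv p_j)=\bv D_{i,i}K(\bv p_i,\bv p_j)$, so on the original data these landmarks give $\tK=\bv D\tK'\bv D$. Hence $\norm{\K-\tK}_2\le\norm{\bv G}_2+\sigma_{k+1}(\K')\le3e^{r^2}\sigma_{k+1}$.
\end{proof}

\section{Landmark selection for arbitrary data}\label{sec:any}
We now drop both conditions of Theorem \ref{thm:main}. The tail may then be long, but the points responsible for it can be ignored.

\subsection{Splitting the dataset}

\begin{lemma}\label{lem:split}
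In the setting of Definition \ref{def:polar}, let $A=\{i:w_i\ge1/2\}$ and let $B$ be its complement. Then
\[
\tail_k(\K[A])+\norm{\K[B]}_2\le(1+2\tau k)\lambda .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:ey}, the first term is at most $\sum_{i\in A}(1-w_i)$. Since $\K[B]=\bPhi_B^*\bP\bPhi_B+\bPhi_B^*(\I-\bP)\bPhi_B$, the second is at most $\sum_{i\in B}w_i+\lambda$. Now use $\min\{w,1-w\}\le2w(1-w)$ and \eqref{eq:polar}.
\end{proof}

\begin{theorem}[Arbitrary data]\label{thm:any}
Let the kernel be $\tau$-polarizing, let $k\ge1$ with $\sigma_{k+1}>0$, and write $\tau=\tau(n,\sigma_{k+1})$.
\begin{enumerate}
\item Some set of at most $2k$ landmarks has $\norm{\K-\tK}_2\le(2+4\tau k)\,\sigma_{k+1}$.
\item Fix $\eta>0$ and a kernel from part 1 or part 3 of Theorem \ref{thm:polar}. With probability $1-O(1/n)$, Algorithm \ref{alg:filter} runs in time $n^{1+\eta}\poly(k,d)$ and returns $O(k\log^2n)$ landmarks with $\norm{\K-\tK}_2=O(\tau k)\,\sigma_{k+1}$. The degree of the polynomial depends on $\eta$.
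\end{enumerate}
\end{theorem}

\begin{proof}[Proof of part 1]
Apply Lemma \ref{lem:split} to the top $k$ projection. Guruswami and Sinop show that for every PSD matrix and every $s\ge k$, some set of at most $s$ landmarks has trace error at most $\frac{s+1}{s+1-k}\tail_k$ \cite{GS12}. Use this on $\K[A]$ with $s=2k$. The residual $\bv E=\K-\tK$ then has $\norm{\bv E[A]}_2\le2\tail_k(\K[A])$, and $\bv E[B]\preceq\K[B]$. Conclude with \eqref{eq:blocks}.
\end{proof}

\subsection{Finding the landmarks}
The set $A$ is defined through the eigenvectors, which we do not have. We approximate it by the points that have many close neighbors. For $\kappa\in(0,1)$, define the local density
\[
f_i(\kappa)=\sum_{j:\ \K_{i,j}^2\ge\kappa}\K_{i,j}^2 .
\]
A rough test of this density is enough, and Appendix \ref{app:hash} obtains one from locality sensitive hashing.

\begin{lemma}\label{lem:dense}
For each $\eta\in(0,1)$ there is a constant $C\ge1$ with the following property. For a kernel from part 1 or part 3 of Theorem \ref{thm:polar}, given $\kappa\in(0,1)$ and $\lambda\ge1$, with probability $1-O(n^{-2})$ one can find in time $\tilde O(dn^{1+\eta}\kappa^{-C})$ a set $D$ such that
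\[
i\in D\implies f_i(\kappa^C)\ge4\lambda,\qquad\qquad i\notin D\implies f_i(\kappa)\le16\lambda .
\]
\end{lemma}

\begin{algorithm}[H]
\caption{\textsc{Density Filtered RLS-Nystr{\"o}m}}\label{alg:filter}
{\bf input}: $\bv x_1,\ldots,\bv x_n\in\R^d$, kernel $K$, rank $k$, constant $\eta\in(0,1)$\\
{\bf output}: landmark set $S$
\begin{algorithmic}[1]
\State Set $\kappa:=1/(8k)$, and use $\delta:=1/(100n^2)$ in all calls to $\RLS$.
\State Let $S$ be the landmarks chosen by $\RLS(k)$ on the whole dataset.\label{step:all}
\For{each power of two $\lambda$ with $1\le\lambda\le2n$}
\State Compute the set $D$ of Lemma \ref{lem:dense}.
\State Run $\RLS(\lceil4\tau(n,\lambda)k\kappa^{-C}\rceil)$ on $D$ to get an approximation $\hat\K$ of $\K[D]$.\label{step:coarse}
\State Set $A':=\{i\in D:(\hat\K_k)_{i,i}\ge1/2\}$.
\State Add to $S$ the landmarks chosen by $\RLS(k)$ on $A'$.\label{step:final}
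\EndFor
\State\Return $S$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem \ref{thm:any}, part 2]
All $O(\log n)$ randomized calls succeed with probability $1-O(1/n)$. The landmark count and the runtime then follow from Theorem \ref{thm:mm} and Lemma \ref{lem:dense}, with $\eta$ decreased slightly to absorb logarithms.

If $\sigma_{k+1}\le1/2$, Step \ref{step:all} already gives error at most $\tail_k(\K)/k\le2\tau\sigma_{k+1}$. Otherwise, consider the iteration with $\sigma_{k+1}\le\lambda<2\sigma_{k+1}$, and note that $\tau(n,\lambda)\le\tau$. Let $\bP$ be the top $k$ projection and $w_i=\norm{\bP\phi_i}^2$. We bound the final residual $\bv E=\K-\tK$ on three blocks.

\medskip\noindent\textbf{Points outside $D$.}
Let $H=\{i\notin D:w_i\ge1/2\}$. The matrix $\K[H]$ dominates $\K_k[H]$, which is PSD, has rank at most $k$ and has trace at least $|H|/2$. Separating the entries of $\K[H]$ according to whether $\K_{i,j}^2\ge\kappa$, we get
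\[
\frac{|H|^2}{4k}\le\norm{\K[H]}_F^2\le\kappa|H|^2+16\lambda|H| .
\]
Thus $\norm{\K[H]}_2\le|H|\le128k\lambda$. The other points outside $D$ lie in the set $B$ of Lemma \ref{lem:split}. By \eqref{eq:blocks}, the block of $\K$ on the complement of $D$ has norm $O(\tau k\lambda)$, and so does the same block of $\bv E\preceq\K$.

\medskip\noindent\textbf{Points in $D$.}
Fix $i\in D$. Let $N=\{j:\K_{i,j}^2\ge\kappa^C\}$ and $f=f_i(\kappa^C)$, so that $|N|\le f\kappa^{-C}$ and $f\ge4\lambda$. Then
\[
f=\norm{\bPhi_N^*\phi_i}^2\le2\norm{\bPhi_N^*\bP\phi_i}^2+2\norm{\bPhi_N^*(\I-\bP)\phi_i}^2\le2|N|w_i+2\lambda\le2f\kappa^{-C}w_i+f/2 .
\]
Hence $w_i\ge\kappa^C/4$. By \eqref{eq:ey} and \eqref{eq:polar}, $\tail_k(\K[D])\le4\tau(n,\lambda)k\kappa^{-C}\lambda$, so Step \ref{step:coarse} has error at most $\lambda$. Since $\sigma_{k+1}(\hat\K)\le\sigma_{k+1}\le\lambda$, we obtain $\norm{\K[D]-\hat\K_k}_2\le2\lambda$.

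Write $\hat\K=\bPhi_D^*\hat\bP\bPhi_D$, where $\hat\bP$ projects onto the landmarks of Step \ref{step:coarse}. Let $\bP'$ project onto the top $k$ left singular vectors of $\hat\bP\bPhi_D$. Then $\hat\K_k=\bPhi_D^*\bP'\bPhi_D$. So Lemma \ref{lem:split} applies to the dataset $D$ and the projection $\bP'$ with error $2\lambda$, and its first set is exactly $A'$. It gives
\[
\tail_k(\K[A'])+\norm{\K[D\setminus A']}_2=O(\tau k\lambda).
\]
By Step \ref{step:final}, $\norm{\bv E[A']}_2\le\tail_k(\K[A'])/k$. Also $\bv E[D\setminus A']\preceq\K[D\setminus A']$. Adding the three blocks with \eqref{eq:blocks} gives $\norm{\bv E}_2=O(\tau k\lambda)=O(\tau k)\sigma_{k+1}$.
\end{proof}

\section{Lower bounds}\label{sec:lower}

\subsection{Dependence on the dimension}
The usual hard instance for the Nystr{\"o}m method has constant off-diagonal entries \cite{WZ13,BDM14}. It is the Gaussian kernel matrix of a regular simplex, which in $\R^d$ can have $d+1$ vertices. Copies of this instance match our upper bounds.

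\begin{theorem}\label{thm:simplex}
For all $k,d\ge1$ there are $n=k(d+1)$ points in $\R^d$ whose Gaussian kernel matrix has $\rank_{1/2}(\K)=k$ and $d_{\mathrm{eff}}^{1/2}\ge\frac25dk$, and for which any $s<n$ landmarks have
\[
\norm{\K-\tK}_2\ge\frac{dk}{s+k}\,\sigma_{k+1}.
\]
\end{theorem}

\begin{proof}
A suitably scaled regular simplex with $N=d+1$ vertices has kernel matrix $\frac13\I+\frac23\bv1\bv1^T$. Its top eigenvalue is $(2N+1)/3$ and its other $d$ eigenvalues equal $1/3$. With $j<N$ landmarks, the residual on the remaining points is $\frac13\big(\I+\frac{2}{2j+1}\bv1\bv1^T\big)$, which has norm $\frac13\cdot\frac{2N+1}{2j+1}$.

Take $k$ copies of the simplex and move them far apart. In the limit $\K$ is block diagonal, with $\sigma_k\ge5/3$ and $\sigma_{k+1}=1/3$. Each of the $dk$ small eigenvalues contributes $2/5$ to $d_{\mathrm{eff}}^{1/2}$. Some block receives $j\le s/k<N$ landmarks, and $\frac{2N+1}{2j+1}>\frac{dk}{s+k}$. The required inequalities are all strict in the limit, the limiting matrix is invertible, and there are finitely many landmark sets. So the claims hold at a large finite separation.
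\end{proof}

Taking $k=1$ and $d=n-1$ gives the bounds for general matrices in Table \ref{tab:summary}, except for the number of entries read. For that we adapt the example of \cite{MW17}. Let $\K=\frac12(\bv1\bv1^T+\I+\bv e_a\bv e_b^T+\bv e_b\bv e_a^T)$ for a random pair $a\ne b$. This matrix is PSD with unit diagonal and $\sigma_3\le1/2$. An approximation with error $\sigma_3/3$ reveals the pair, and finding the pair takes $\Omega(n^2)$ queries.

\subsection{Arbitrary data}
The conditions of Theorem \ref{thm:main} cannot be dropped, and the factor in Theorem \ref{thm:any} cannot be improved much, even with far more landmarks.

\begin{theorem}\label{thm:cube}
Let $s\ge1$ and $d>2\ln(2s)$. There is a Gaussian kernel matrix in $\R^d$ such that, for every $0\le j<d$ and $k=\sum_{l\le j}\binom dl$, any set of at most $s$ landmarks has
\[
\norm{\K-\tK}_2\ge\frac12\left(\frac{d}{2\ln(2s)}\right)^{j+1}\sigma_{k+1}.
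\]
\end{theorem}

For fixed $j$ we have $k=\Theta(d^j)$, so the factor is $\Omega(dk/\log^{j+1}(2s))$. Already for $k=1$, a constant factor requires $e^{\Omega(d)}$ landmarks.

\begin{proof}
Let $\theta=2\ln(2s)/d<1$. Take the $n=2^d$ vertices of a cube, scaled so that neighbors have kernel value $a=\frac{1-\theta}{1+\theta}$. Then $\K=\left(\begin{smallmatrix}1&a\\a&1\end{smallmatrix}\right)^{\otimes d}$. Its eigenvalues are $\sigma_1\theta^l$ with multiplicity $\binom dl$, so $\sigma_{k+1}=\sigma_1\theta^{j+1}$. The top eigenvector is $\bv1$, and
\[
\sigma_1=n(1+\theta)^{-d}\le ne^{-\theta d/2}=n/(2s).
\]

We use an inequality of Vyb{\'\i}ral \cite{Vyb20}. The matrix $\K[S]$ is the entrywise square of a wider Gaussian kernel matrix, which is the Gram matrix of some unit vectors $\bv y_i\in\R^s$. So for any real vector $\bv c$,
\[
\bv c^T\K[S]\bv c=\Big\|\sum_ic_i\bv y_i\bv y_i^T\Big\|_F^2\ge\frac1s\Big(\sum_ic_i\Big)^2 .
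\]
Choosing $\bv c=\K[S]^{-1}\bv1$ gives $\bv1^T\K[S]^{-1}\bv1\le s$. Every column of $\K$ sums to $\sigma_1$, so $\bv1^T\tK\bv1\le s\sigma_1^2$. Therefore
\[
\norm{\K-\tK}_2\ge\tfrac1n\bv1^T(\K-\tK)\bv1\ge\sigma_1\left(1-s\sigma_1/n\right)\ge\sigma_1/2 .\qedhere
\]
\end{proof}

We do not know whether the factor $d^2$ for Mat{\'e}rn and rational quadratic kernels can be reduced to $d$, or whether $k^2$ landmarks are needed in Theorem \ref{thm:synthetic}.

\appendix

\section{A Poincar{\'e} inequality for bounded shifts}\label{app:poincare}

\begin{proof}[Proof of Lemma \ref{lem:poincare}]
We use a standard path argument. Let
\[
Q=\iint_{|a-b|\le2}|h(a)-h(b)|^2\min\{\gamma(a),\gamma(b)\}\,da\,db=4\,\E_\xi\mathcal E^\gamma_\xi(h).
\]
For an integer $j$, let $I_j=[j-\frac12,j+\frac12]$ and $\mu_j=\int_{I_j}h(a)\,da$. Let $Q_0$ be the part of $Q$ that comes from $I_0\times I_0$. For $j\ge1$, let $Q_j$ and $Q_{-j}$ be the parts that come from $I_j\times I_{j-1}$ and $I_{-j}\times I_{-j+1}$. By symmetry in $a$ and $b$,
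\[
Q\ge Q_0+2\sum_{j\ne0}Q_j .
\]
On the central interval,
\[
\int_{I_0}|h-\mu_0|^2\gamma\le\frac{\gamma(0)}2\iint_{I_0\times I_0}|h(a)-h(b)|^2\,da\,db\le\frac{e^{1/8}}2Q_0\le Q_0 .
\]

Now let $j\ge1$. On $I_j\times I_{j-1}$ the minimum equals $\gamma(a)$, so Jensen's inequality gives
\[
\int_{I_j}|h-\mu_{j-1}|^2\gamma\le Q_j\qquad\text{and}\qquad|\mu_j-\mu_{j-1}|^2\le\frac{Q_j}{\gamma(j+\frac12)} .
\]
Telescoping and applying Cauchy--Schwarz with weights $\frac12,\frac14,\ldots$, we have for $a\in I_j$
\[
|h(a)-\mu_0|^2\le2|h(a)-\mu_{j-1}|^2+\sum_{l=1}^{j-1}2^{j-l+1}|\mu_l-\mu_{l-1}|^2 .
\]
Integrate against $\gamma$ over $I_j$. For $l\ge1$ and $p=j-l-1\ge0$,
\[
\int_{I_j}\gamma\le\gamma(l+\tfrac12+p)\le e^{-2p}\,\gamma(l+\tfrac12).
\]
After summing over $j\ge1$, the coefficient of each $Q_l$ is therefore at most $2+\sum_{p\ge0}2^{p+2}e^{-2p}<8$. Negative $j$ are handled in the same way. Altogether,
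\[
\Var_\gamma(h)\le\int|h-\mu_0|^2\gamma\le Q_0+8\sum_{j\ne0}Q_j\le4Q .\qedhere
\]
\end{proof}

\section{Polarization for other kernels}\label{app:kernels}
Throughout, $\bP$, $k$, $\lambda$ and $w_i$ are as in Definition \ref{def:polar}.

\subsection{Polynomial kernels}
Here the frequency shift is replaced by the exchange of two tensor factors, as in the swap test of quantum information.

\begin{proof}[Proof of Theorem \ref{thm:polar}, part 2]
Take $\mathcal F=(\C^d)^{\otimes q}$ and $\phi_i=\bv x_i^{\otimes q}$. Put $g_i=\bP\phi_i$ and $r_i=\phi_i-g_i$. Let $\bv Q_{i,l}$ apply the projection $\bv x_i\bv x_i^T$ to factor $l$. For fixed $i$ these projections commute, and their product is $\phi_i\phi_i^*$. Hence
\begin{align}\label{eq:tensorES}
w_i(1-w_i)=\langle g_i,(\I-\phi_i\phi_i^*)g_i\rangle\le\sum_{l=1}^q\langle g_i,(\I-\bv Q_{i,l})g_i\rangle .
\end{align}
On $\mathcal F\otimes\C^d$, let $\bv T_l$ exchange factors $l$ and $q+1$. Expanding in a basis shows that $\langle g\otimes\bv x_i,\bv T_l(g\otimes\bv x_i)\rangle=\langle g,\bv Q_{i,l}\,g\rangle$ for all $g\in\mathcal F$. So term $l$ of \eqref{eq:tensorES} equals $\frac12\norm{(\I-\bv T_l)(g_i\otimes\bv x_i)}^2$.

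Let $\bv M_l$ have columns $(\I-\bv T_l)(g_i\otimes\bv x_i)$. The vectors $g_i\otimes\bv x_i$ span at most $kd$ dimensions, so $\rank(\bv M_l)\le kd$. Since $\bv T_l$ fixes $\phi_i\otimes\bv x_i$, column $i$ also equals $-(\I-\bv T_l)(r_i\otimes\bv x_i)$. The Gram matrix of the vectors $r_i\otimes\bv x_i$ is the entrywise product of $\bPhi^*(\I-\bP)\bPhi$ with a PSD matrix of unit diagonal, so it has norm at most $\lambda$. Thus $\norm{\bv M_l}_2^2\le4\lambda$, and
\[
\sum_iw_i(1-w_i)\le\frac12\sum_{l=1}^q\norm{\bv M_l}_F^2\le2qd\,k\lambda .\qedhere
\]
\end{proof}

\subsection{Scale mixtures of Gaussians}
We use two facts about a real random variable $u$ with a log-concave density and variance at most $b^2$. First, $\Var(F(u))\le12b^2\,\E|F'(u)|^2$ for smooth $F$ \cite{Bob99}. Second, $\mathbb P(|u-\E u|>tb)\le e^{1-t}$ for $t>1$ \cite{LV07}.

\begin{proof}[Proof of Theorem \ref{thm:polar}, part 3]
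Let $\gamma_u$ be the density of $N(0,e^{2u}\I)$ on $\R^d$. The spectral density is $\nu=\E_u\gamma_u$. The functions $h_i$ of Lemma \ref{lem:shift} are trigonometric polynomials, so $F_i(u)=\int h_i\gamma_u$ is smooth. Under $\gamma_u$, the score $\partial_u\log\gamma_u=e^{-2u}\norm\omega^2-d$ has mean $0$ and variance $2d$. By Cauchy--Schwarz, $|F_i'(u)|^2\le2d\Var_{\gamma_u}(h_i)$. The law of total variance now gives
\begin{align}\label{eq:totalvar}
w_i(1-w_i)=\E_u\Var_{\gamma_u}(h_i)+\Var(F_i(u))\le(1+24b^2d)\,\E_u\Var_{\gamma_u}(h_i).
\end{align}
Choose $L=O(b\log(2+n/\lambda))$ intervals $[j-1,j]$ that together contain $u$ except with probability at most $\lambda/n$. We split $\sum_i\E_u\Var_{\gamma_u}(h_i)$ accordingly.

Let $u\in[j-1,j]$. After rescaling, \eqref{eq:tensorized} holds for $\gamma_u$ with a shift uniform on $[-2e^u,2e^u]$. The density of this shift is at most $e$ times that of a shift $\xi$ uniform on $[-2e^j,2e^j]$. So
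\[
\Var_{\gamma_u}(h_i)\le16e\sum_{l=1}^d\E_\xi\mathcal E^{\gamma_u}_{\xi\bv e_l}(h_i).
\]
An average of minima is at most the minimum of the averages, so $\E_u\mathcal E^{\gamma_u}_{\xi\bv e_l}\le\mathcal E^\nu_{\xi\bv e_l}$. By Lemma \ref{lem:shift}, each interval contributes at most $128e\,dk\lambda$.

Let $\nu'\le\nu$ be the part of the mixture that comes from the remaining values of $u$. It has mass at most $\lambda/n$. The identity map $\bv J:L^2(\nu)\to L^2(\nu')$ has norm at most $1$, and $\norm{\bv J\bPhi}_2^2\le\norm{\bv J\bPhi}_F^2\le\lambda$. These values of $u$ therefore contribute at most
\[
\sum_i\int|h_i|^2\nu'=\norm{\bv J\bP\bPhi}_F^2\le k\big(\norm{\bv J\bPhi}_2+\norm{(\I-\bP)\bPhi}_2\big)^2\le4k\lambda .
\]
Substituting into \eqref{eq:totalvar} proves \eqref{eq:polar} with $\tau=(1+24b^2d)(128e\,dL+4)$.
\end{proof}

\section{Testing local density}\label{app:hash}

\begin{proof}[Proof of Lemma \ref{lem:dense}]
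The kernel has the form $\psi(\norm{\bv x-\bv y})$ with $\psi(r)=\E e^{-Yr^2}$ for a positive random variable $Y$. So $\psi$ decreases continuously from $1$ to $0$, and we can choose $R$ with $\psi(R)^2=\kappa$. By Jensen's inequality, $\psi(cR)^2\ge\kappa^{c^2}$ for every $c\ge1$. Call a pair of points \emph{near} if their distance is at most $R$, and \emph{far} if it exceeds $cR$. We set $C=c^2$ for a constant $c$ chosen next.

Use the hash function $\bv x\mapsto\lfloor\langle\bv g,\bv x\rangle/W+U\rfloor$ of \cite{DIIM04}, where $\bv g$ is a standard Gaussian vector and $U$ is uniform on $[0,1]$. Its collision probability decreases from $1$ to $0$ as a function of the distance divided by $W$. Take $W=\sqrt c\,R$, with $c=c(\eta)$ so large that near pairs collide with probability at least $2^{-\eta/6}$ and far pairs with probability at most $1/2$. Concatenating $\lceil6\log_2n\rceil$ independent copies changes these bounds to $n^{-\eta}/2$ and $n^{-6}$. Build $O(n^\eta\log n)$ independent tables. With probability $1-O(n^{-2})$, every near pair collides in some table and no far pair collides in any table. Assume that this happens.

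Store in the tables a sample $T$ that contains each point independently with probability $p=\min\{1,10\ln n/\lambda\}$. For each $i$, scan the points of $T$ in the buckets of $\bv x_i$, and add $\K_{i,j}^2$ to a running total for each new $j$. If the total reaches $8p\lambda$, stop and put $i$ in $D$. Each new point adds at least $\kappa^C$, so the scan meets $O(\kappa^{-C}\log n)$ distinct points, each at most once per table. This gives the runtime.

Let $f_i^T$ denote the sum defining $f_i$, restricted to $j\in T$. If $i\in D$, then $f_i^T(\kappa^C)\ge8p\lambda$. If $i\notin D$, then $f_i^T(\kappa)<8p\lambda$. When $p=1$ this proves the lemma. Otherwise $p\lambda=10\ln n$, and $f_i^T$ is a sum of independent terms in $[0,1]$ with mean $pf_i$. By Chernoff bounds, if $f_i(\kappa^C)<4\lambda$, the first event has probability at most $(e/4)^{4p\lambda}$. If $f_i(\kappa)>16\lambda$, the second has probability at most $e^{-2p\lambda}$. Both are below $n^{-10}$, and a union bound over $i$ completes the proof.
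\end{proof}

\end{document}
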